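\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\title{The Communication Complexity of Nonconvex Federated Bilevel Optimization with a Trained Lower-Level Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Polyak--\L ojasiewicz (PL) condition is the usual way to bring overparameterized models into federated bilevel optimization. It allows many lower-level minimizers. Existing federated guarantees avoid choosing among them by an additional assumption that makes the upper-level loss constant on them. We drop that assumption and use the minimizer returned by centralized training, that is, by gradient flow from a fixed initialization. In dimension $d$, finding some minimizer to accuracy $\epsilon$ takes $d\,\mathrm{polylog}(d/\epsilon)$ bits. We show that finding the trained one takes $\tilde\Theta(d\epsilon^{-1/4})$ bits deterministically and $\tilde\Theta(d\epsilon^{-2/9})$ bits with randomization. For one hypergradient the complexities are $\tilde\Theta(d\epsilon^{-1/3})$ and $\tilde\Theta(d\epsilon^{-2/7})$. The lower bounds hold for arbitrary protocols. We then show that this cost need not be paid at every upper-level step: a single-loop first-order method finds an $\epsilon$-stationary point with $\tO(\epsilon^{-2})$ rounds and $\tO(d\epsilon^{-2})$ bits per client, as in single-level optimization. Our constants can be exponential in the condition number, and we prove that no protocol avoids this.
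\end{abstract}

\section{Introduction}
In federated bilevel optimization, $K$ clients jointly tune a variable $x\in\R^{d_x}$ that affects the training of a shared model $y\in\R^{d_y}$:
\begin{equation}\label{eq:problem}
\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)\in\arg\min_y g(x,y),
\end{equation}
where $f=\frac1K\sum_kf^{(k)}$, $g=\frac1K\sum_kg^{(k)}$, and client $k$ holds $f^{(k)}$ and $g^{(k)}$. Most analyses assume that $g$ is strongly convex in $y$ \cite{fednest,li,zhang-fo}. Zhang, Yu, Lu and Gao \cite{source} recently replaced this by PL conditions, which are motivated by overparameterized networks \cite{liu}. For their doubly smoothed method they give a bound of $O(\kappa^4\epsilon^{-3})$ communication rounds, where $\kappa$ is the condition number.

A PL function can have a whole manifold of minimizers, so Eq.~(\ref{eq:problem}) needs a rule for choosing $y^*(x)$. Like \cite{kwon-pen,chen}, the paper \cite{source} also assumes that $\rho f+g$ is PL for a vanishing penalty parameter $\rho$. This makes the choice irrelevant, because it forces $f$ to be constant on the minimizers (Remark~\ref{rem:flat}). In hyperparameter optimization it says that all networks that fit the training data have the same validation loss. When this fails, the model that matters is the one that training returns.

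We therefore let $y^*(x)$ be the limit of gradient flow on $g(x,\cdot)$ from a fixed initialization. This cold-start selection has been studied on a single machine \cite{arbel,vicol}. It creates a new difficulty in the federated setting. The selected point depends on the entire training trajectory of the average loss, which no client knows. Errors along the solution manifold are never corrected by further training, and local steps are known to change the solution reached \cite{gu}. This leads to the following question:

\textbf{How much must clients communicate to recover the model that centralized training would return, and to tune hyperparameters through it?}

\begin{table}[t]
\centering\small
\caption{Bits per client at fixed $\kappa$, with $d=d_x+d_y$. The lower bounds in the two middle rows hold for arbitrary two-client protocols.}\label{tab}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Task} & \textbf{Deterministic} & \textbf{Randomized} & \textbf{Reference}\\
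\midrule
Some lower-level minimizer & $\tO(d)$ & $\tO(d)$ & gradient descent \cite{karimi}\\
The trained minimizer & $\tilde\Theta(d\epsilon^{-1/4})$ & $\tilde\Theta(d\epsilon^{-2/9})$ & Theorem~\ref{thm:one}\\
One hypergradient & $\tilde\Theta(d\epsilon^{-1/3})$ & $\tilde\Theta(d\epsilon^{-2/7})$ & Theorem~\ref{thm:one}\\
A stationary point of $\Phi$ & $\tO(d\epsilon^{-2})$ & $\tO(d\epsilon^{-2})$ & Theorem~\ref{thm:opt}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} gives the answer. Our contributions are as follows.
\begin{itemize}
\item \textbf{Tight bounds for one evaluation.} We determine, up to logarithms, the number of bits needed for the trained solution and for one hypergradient. Recovering the trained minimizer is exponentially more expensive, as a function of $\log(1/\epsilon)$, than minimizing the training loss. The lower bounds allow unlimited interaction and local computation.
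\item \textbf{Amortization over the upper level.} Our algorithm maintains the training trajectory and refreshes its fine time scales rarely. After initialization, a hypergradient costs $\tO(d)$ bits on average, polynomially less than any protocol can achieve for a single one.
\item \textbf{The condition number.} With PL assumed only for the lower level, every protocol needs $d\,e^{\Omega(\kappa)}$ bits to find a stationary point, even at constant accuracy.
\end{itemize}

\section{Related Work}
\subsection{Federated and Nonconvex Bilevel Optimization}
Federated methods use implicit differentiation \cite{fednest,li} or first-order penalties \cite{zhang-fo,source}. When the penalty function is PL, Chen, Xu and Zhang \cite{chen} find a stationary point with $\tO(\kappa^4\epsilon^{-2})$ exact gradients. Oracle lower bounds for strongly convex lower levels appear in \cite{kwon-lb,cjz}. Masiha et al.~\cite{masiha} treat manifolds of minimizers with the optimistic selection, which chooses the model using the upper-level loss.

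The closest formulation is that of Arbel and Mairal \cite{arbel}. They introduce the gradient-flow selection, prove its differentiability under a Morse--Bott condition, and study limit points of unrolled algorithms. Vicol et al.~\cite{vicol} compare cold and warm starts. Reverse-mode differentiation of training is classical \cite{franceschi}; done directly, it communicates at every training step of every upper-level iteration. We know of no earlier communication bounds for the trained solution.

\subsection{Communication Bounds and Numerical Techniques}
Bit complexity has been studied for convex minimization \cite{tl,ak}, and round complexity for nonconvex minimization \cite{patel}. In those problems any minimizer or stationary point is an acceptable answer. Our Lemma~\ref{lem:cc} is a vector version of the Gap-Hamming bound \cite{cr}, and its proof adapts the use of nearly orthogonal vectors in \cite{vidick,sherstov}.

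Our protocols build on Galerkin time stepping \cite{hulme}, randomized corrections for differential equations \cite{kacewicz,hm}, waveform relaxation \cite{wr} and multilevel approximation \cite{hs}. The exponential averaging in Eq.~(\ref{eq:maps}) is inspired by the smoothing in \cite{smooth,source}, applied here along training time.

\section{Method}
\subsection{Trained Bilevel Objective}
We write $\nabla_1,\nabla_2$ for gradients in $x,y$, and place the initial $x$ and $y$ at the origin. Define
\begin{equation}\label{eq:flow}
\dot y_t(x)=-\nabla_2g(x,y_t(x)),\qquad y_0(x)=0,\qquad y^*(x)=\lim_{t\to\infty}y_t(x).
\end{equation}
For a horizon $H$, let $\Phi_H(x)=f(x,y_H(x))$. Lemma~\ref{lem:flow} shows that $\Phi$ is differentiable and that a logarithmic horizon suffices. The gradient of $\Phi_H$ is given by the adjoint equation for $\zeta_t=(p_t,z_t)\in\R^{d_x}\times\R^{d_y}$:
\begin{equation}\label{eq:adjoint}
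\dot\zeta_t=W(y_t)\zeta_t,\qquad \zeta_H=\nabla f(x,y_H),\qquad \nabla\Phi_H(x)=p_0,
\end{equation}
where $W(y)(p,z)=\nabla^2g(x,y)(0,z)$. Hessians occur only in such products. A client computes them from gradients as
\begin{equation}\label{eq:fd}
\rho^{-1}\big[\nabla g^{(k)}(x,y+\rho z)-\nabla g^{(k)}(x,y)\big]
\end{equation}
with $\rho$ as small as needed, so all our protocols are first-order.

\subsection{Proposed Algorithms}
\paragraph{One evaluation.} Algorithm~\ref{alg:step} advances an equation $\dot w=V(s,w)$, with $V=\frac1K\sum_kV^{(k)}$, by a time $h$. Let $\Pi$ be the $L^2[0,h]$ projection onto polynomials of degree at most two. For a shared path $P$, put
\begin{equation}\label{eq:defect}
\begin{gathered}
R(s)=\int_0^s(I-\Pi)[V(\cdot,P)],\qquad A(s)=D_wV(s,P(s)),\\
\Xi(s)=(A(s)-A(0))R(s).
\end{gathered}
\end{equation}
The vector $R(s)$ is an average of locally computable vectors. Once it is shared, so is $\Xi(s)$.

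\begin{algorithm}[ht]
\caption{Federated Galerkin step from $w^0$}\label{alg:step}
\begin{algorithmic}[1]
\STATE Set $P(s)=w^0$ on $[0,h]$.
\FOR{five rounds}
\STATE Client $k$ sends the three Legendre coefficients of $\Pi[V^{(k)}(\cdot,P)]$.
\STATE The server broadcasts the averages; all set $P(s)\leftarrow w^0+\int_0^s\Pi[V(\cdot,P)]$.
\ENDFOR
\STATE Deterministic version: return $P(h)$.
\STATE Randomized version: draw $\theta$ uniformly from $[0,h]$, share $R(\theta)$ and then $\Xi(\theta)$, and return $P(h)+h\Xi(\theta)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Optimization.} At iteration $j$, all parties hold $x_j$ and paths $Y_j,Z_j$ on $[0,H]$ that approximate $y_t(x_j)$ and $z_t(x_j)$. Define two smoothed paths and a hypergradient estimate:
\begin{equation}\label{eq:maps}
\begin{aligned}
\mathcal Y_j(t)&=\int_0^te^{s-t}\big[Y_j(s)-\nabla_2g(x_j,Y_j(s))\big]ds,\\
\mathcal Z_j(t)&=e^{t-H}\nabla_2f(x_j,Y_j(H))+\int_t^He^{t-s}\big[I-\nabla^2_{22}g(x_j,Y_j(s))\big]Z_j(s)\,ds,\\
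u_j&=\nabla_1f(x_j,Y_j(H))-\int_0^H\nabla^2_{12}g(x_j,Y_j(s))Z_j(s)\,ds.
\end{aligned}
\end{equation}
The true paths are fixed points of the first two formulas. All three quantities are averages of their local versions.

Paths are transmitted in the hierarchical hat basis. Level $0$ of a path $v$ consists of $v(0)$ and $v(H)$. For $l\ge1$ and $h_l=H2^{-l}$, level $l$ consists of
\begin{equation}\label{eq:hat}
v(ih_l)-\tfrac12\big[v((i-1)h_l)+v((i+1)h_l)\big],\qquad 0<i<2^l,\ i\text{ odd}.
\end{equation}
Levels $0,\dots,\bar l$ determine the piecewise linear interpolant with mesh $h_{\bar l}$. Level $l$ has about $2^l$ coefficients, but their sensitivity to $x$ is only about $2^{-l}$. Algorithm~\ref{alg:lazy} refreshes them correspondingly rarely.

\begin{algorithm}[ht]
\caption{Lazy smoothed trajectories}\label{alg:lazy}
\begin{algorithmic}[1]
\REQUIRE Step length $\eta$ and levels $l_0,\bar l$, given in Eq.~(\ref{eq:par}).
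\STATE Set $x_0=0$ and compute $Y_0,Z_0$ by Euler's method.
\FOR{$j=0,1,\dots$}
\STATE Clients send their versions of $u_j$ and, for each $l\le\bar l$ such that $2^{\max\{0,l-l_0\}}$ divides $j$, their level-$l$ coefficients of $\mathcal Y_j,\mathcal Z_j$.
\STATE The server broadcasts the averages; call the first one $\hat u_j$.
\STATE Form $Y_{j+1},Z_{j+1}$ from the most recent coefficients at each level.
\STATE If $\|\hat u_j\|\le\epsilon/2$, return $x_j$. Otherwise set $x_{j+1}=x_j-\eta\hat u_j/\|\hat u_j\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Assumptions}
Dividing $f$ and $g$ by a common constant does not change $y^*$, so we normalize the upper bounds below to one.

\begin{assumption}\label{as:smooth}
For every $k$, the maps $\nabla f^{(k)}$, $\nabla g^{(k)}$ and $\nabla^2g^{(k)}$ are $1$-Lipschitz in $(x,y)$, and $\|\nabla_2f^{(k)}\|\le1$.
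\end{assumption}

\begin{assumption}\label{as:pl}
For some $\kappa\ge1$ and all $x,y$,
\[
g(x,y)-\inf_{y'}g(x,y')\le\tfrac\kappa2\|\nabla_2g(x,y)\|^2.
\]
\end{assumption}

\begin{assumption}\label{as:init}
For all $k$ and $x$, $\|\nabla_2g^{(k)}(x,0)\|\le1$. Moreover, $\|\nabla_1f^{(k)}(0,0)\|\le1$ and $\Phi(0)-\inf\Phi\le\Delta$.
\end{assumption}

The first part of Assumption~\ref{as:init} is not made in \cite{source}. It keeps the initialization at a bounded distance from the minimizers. We need no PL condition on the individual clients or on $\rho f+g$. The next assumption is used only for sample complexity.

\begin{assumption}\label{as:noise}
Clients draw independent samples. Their stochastic gradients are unbiased with variance at most $\sigma^2$, and $\E\|\nabla g^{(k)}(w;\xi)-\nabla g^{(k)}(w';\xi)\|^2\le\|w-w'\|^2$.
\end{assumption}

Let $\alpha:[0,\infty)\to[0,1]$ be a known function with $\nabla_{22}^2g(x,y_t(x))\succeq-\alpha(t)I$ for all $x,t$, and put $\Lambda=\exp\int_0^\infty\alpha$. By Lemma~\ref{lem:flow}, one can always take $\Lambda=(e\kappa)^\kappa$. If $g$ is convex in $y$, one can take $\Lambda=1$. The notation $\tO$ hides polynomials in $\kappa$, $\Lambda$ and the logarithms of the parameters. Throughout, $0<\epsilon\le1/2$.

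\begin{definition}
In a \emph{protocol}, each client knows its own functions and exchanges bits with a server, which has no input and produces the output. Local computation is unrestricted. The \emph{cost} is the worst-case number of bits sent and received by a client. A randomized protocol may use public coins and must succeed with probability at least $2/3$.
\end{definition}

\subsection{Communication Complexity}
\begin{theorem}[One evaluation]\label{thm:one}
Under Assumptions~\ref{as:smooth}--\ref{as:init}, the following quantities can be computed to Euclidean error $\epsilon$ at cost $\tO(d\epsilon^{-\gamma})$:
\[
\begin{array}{c|cc}
&\text{deterministic}&\text{randomized}\\\hline
y^*(0)&\gamma=1/4&\gamma=2/9\\
\nabla\Phi(0)&\gamma=1/3&\gamma=2/7
\end{array}
\]
Conversely, there are absolute constants $\epsilon_0,C>0$ such that, for $K=2$, $\kappa=10$, $\Delta=1$, $\epsilon\le\epsilon_0$ and $d\ge C\log(1/\epsilon)$, every protocol has cost $\Omega(d\epsilon^{-\gamma})$ in each of the four cases.
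\end{theorem}

In the lower bounds, the hard instance chooses the split $d=d_x+d_y$.

\begin{theorem}[Optimization]\label{thm:opt}
Under Assumptions~\ref{as:smooth}--\ref{as:init}, Algorithm~\ref{alg:lazy} deterministically returns $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon$ in $\tO((1+\Delta)\epsilon^{-2})$ rounds, at cost $\tO(d(1+\Delta)\epsilon^{-2})$.

With only the stochastic gradients of Assumption~\ref{as:noise}, the same holds with probability $1-\delta$, and each client uses
\[
\tO\Big((1+\Delta)\Big(\frac1{\epsilon^2}+\frac{1+\sigma^2}{K\epsilon^4}\Big)\Big)
\]
samples.
\end{theorem}

\begin{theorem}[Condition number]\label{thm:kappa}
There are absolute constants $\epsilon_0,c,C>0$ with the following property. Let $K=2$, $\Delta=1$, $\kappa\ge C$ and $d\ge C\kappa$. Every randomized protocol that finds $\hat x$ with $\|\nabla\Phi(\hat x)\|\le\epsilon_0$ under Assumptions~\ref{as:smooth}--\ref{as:init} has cost at least $d\,e^{c\kappa}$.
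\end{theorem}

\begin{remark}\label{rem:flat}
\textbf{(What a PL penalty assumes.)} Suppose that $\rho f+g$ also satisfies Assumption~\ref{as:pl}, and let $y,y'$ minimize $g(x,\cdot)$. Its gradient in $y$ at the first point is $\rho\nabla_2f(x,y)$. Hence $\rho(f(x,y)-f(x,y'))\le\kappa\rho^2/2$. If this holds for arbitrarily small $\rho$, then $f(x,\cdot)$ is constant on the minimizers, and our $\Phi$ is the hyper-objective of \cite{chen,source}. Theorem~\ref{thm:kappa} shows that polynomial dependence on $\kappa$ is impossible without some additional assumption.
\end{remark}

\begin{remark}
\textbf{(Amortization.)} Computing each of $\epsilon^{-2}$ hypergradients separately with the optimal deterministic protocol would cost $d\epsilon^{-7/3}$ bits. Theorem~\ref{thm:opt} removes the whole polynomial overhead. Its number of rounds is optimal in $\epsilon$, up to logarithms, among distributed zero-respecting algorithms, which need $\Omega(\Delta\epsilon^{-2})$ rounds even when $f$ does not depend on $y$ \cite{patel}. We do not prove a $d\epsilon^{-2}$ lower bound for arbitrary protocols.
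\end{remark}

\begin{remark}
\textbf{(Communication versus evaluations.)} For a vector field with a Lipschitz derivative, solving an initial value problem takes order $\epsilon^{-1/2}$ evaluations deterministically and about $\epsilon^{-2/5}$ with randomization \cite{kacewicz,hm}. The exponents $1/4$ and $2/9$ are smaller because a client can integrate its own field along a shared path. Only the interaction between one client's fine structure and another's must be communicated.
\end{remark}

\begin{remark}
\textbf{(The hard instances are benign.)} In all our lower bounds each client's loss is itself PL, and $\|\nabla g^{(1)}-\nabla g^{(2)}\|$ is uniformly small. It tends to zero with $\epsilon$ in Theorem~\ref{thm:one}, and exponentially with $\kappa$ in Theorem~\ref{thm:kappa}.
\end{remark}

Appendix~\ref{app:sketch} outlines the arguments, and Appendices~\ref{app:flow}--\ref{app:lower} contain the proofs.

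\section{Conclusion}
We studied federated bilevel optimization when the lower-level solution is the one that training selects. Recovering this solution, or one hypergradient, has a polynomial communication cost whose exponent we determined. Over a whole upper-level run, the cost amortizes to the single-level rate. The results are theoretical: Algorithm~\ref{alg:lazy} stores $\tO(d/\epsilon)$ numbers and has large constants. Reducing this memory and closing the gap between $e^{\Omega(\kappa)}$ and $e^{O(\kappa\log\kappa)}$ remain open.

\appendix
\section{Proof Sketch}\label{app:sketch}
\paragraph{Flow Analysis.} Negative curvature is integrable along a PL trajectory. Perturbations therefore grow by at most $\Lambda$, however long the horizon is.

\paragraph{Federated Analysis.} On an interval of length $h$, the unshared part of the trajectory has size $h^3$, and the Hessian varies by $h$. Their interaction gives a global error $h^4$, which random sampling reduces to $h^{9/2}$. The adjoint is one order less smooth. For optimization, the maps in Eq.~(\ref{eq:maps}) contract in weighted norms and so tolerate stale fine-scale coefficients.

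\paragraph{Lower Bounds.} One client places a small excursion in each time interval, and the other multiplies it by a private matrix. The endpoint is then a sum of independent matrix--vector products.

\section{Flow Lemmas}\label{app:flow}
Let $U(t,s)$ be the propagator of $\dot v=-\nabla^2_{22}g(x,y_t)v$. By the definition of $\alpha$, $\|U(t,s)\|\le\Lambda$ for $t\ge s$.

\begin{lemma}\label{lem:flow}
Under Assumptions~\ref{as:smooth}--\ref{as:init}, the following hold for all $x$.
\begin{enumerate}
\item[(i)] The limit $y^*$ exists and minimizes $g(x,\cdot)$. Both $\|y_t-y^*\|$ and $\|\nabla_2g(x,y_t)\|$ are at most $\kappa e^{-t/\kappa}$. One may take $\alpha(t)=\min\{1,\kappa e^{-t/\kappa}\}$, for which $\Lambda=(e\kappa)^\kappa$.
\item[(ii)] $\Phi$ is continuously differentiable. For some $H\ge\kappa$ with $H=O(\kappa\log(\kappa\Lambda/\epsilon))$, independent of $x$, each of $\|y_H-y^*\|$, $|\Phi_H-\Phi|$ and $\|\nabla\Phi_H-\nabla\Phi\|$ is at most $\epsilon/4$.
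\item[(iii)] Put $M=100\Lambda H$. For $t\le H$ we have $\|z_t\|\le\Lambda$. The maps $y_t$, $z_t$ and $\nabla\Phi_H$ are Lipschitz in $x$ with constants $M$, $M^3/2$ and $M^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_t=g(x,y_t)-\inf g(x,\cdot)$. The PL condition gives $E_t\le\frac\kappa2e^{-2t/\kappa}$ and, while $E_t>0$, $\frac d{dt}\sqrt{E_t}\le-\|\dot y_t\|/\sqrt{2\kappa}$. The length of the trajectory after time $t$ is thus at most $\kappa e^{-t/\kappa}$. At $y^*$ the gradient in $y$ vanishes and the Hessian in $y$ is positive semidefinite. Assumption~\ref{as:smooth} now gives (i).

Put $J_t=D_xy_t$, $L_t=\Lambda(1+t)$ and $v_t(x)=\nabla_2g(x,y_t(x))$. Then
\[
\dot J_t=-Dv_t=-\nabla^2_{21}g-\nabla^2_{22}g\,J_t.
\]
Variation of constants gives $\|J_t\|\le\Lambda t$, so $x\mapsto(x,y_t)$ is $L_t$-Lipschitz. Subtracting the equations at two values of $x$ shows that $J_t$ is Lipschitz with constant $\Lambda tL_t^2\le L_t^3$. Hence $Dv_t$ is $2L_t^3$-Lipschitz. A central difference of width $r$ gives $\|Dv_t\|\le\kappa e^{-t/\kappa}/r+L_t^3r$. Optimizing over $r$,
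\[
\|\dot J_t\|\le2\sqrt\kappa\,L_t^{3/2}e^{-t/(2\kappa)}.
\]
So $J_t$ converges uniformly to some $J_\infty$, and $Dy^*=J_\infty$. For $H\ge\kappa$,
\[
\|\nabla\Phi-\nabla\Phi_H\|\le\|J_\infty-J_H\|+L_H\|y^*-y_H\|=O\big((\kappa L_H)^{3/2}e^{-H/(2\kappa)}\big).
\]
Together with (i) and $\|\nabla_2f\|\le1$, this proves (ii).

Finally, $z_t=U(H,t)^\top\nabla_2f(x,y_H)$ has norm at most $\Lambda$. Subtracting two adjoint equations bounds its Lipschitz constant by $\Lambda L_H(1+\Lambda H)\le L_H^3$. The chain rule bounds that of $\nabla\Phi_H$ by $2L_H^3$. Since $L_H\le M/50$, (iii) follows.
\end{proof}

We fix $H$ and $M$ from now on. Note that $M=\tO(1)$.

\begin{lemma}\label{lem:stable}
Let $h=H/n\le1$ and $\beta\le M^{-2}$. Consider a one-step scheme for Eq.~(\ref{eq:flow}) started at $0$, or a backward scheme for Eq.~(\ref{eq:adjoint}) started within $\beta$ of $\zeta_H$. Let $\delta_i$ be its local error, that is, the next iterate minus the exact evolution of the current one. Suppose that $\|\delta_i\|\le h\beta$ whenever the current error is at most one.

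Then all errors are at most $M^2\beta$. The final error equals $\sum_iU_i\delta_i$, up to $\tO(\beta^2)$ and $M$ times the initial error. The matrices $U_i$ do not depend on the scheme, and $\|U_i\|\le M$.
\end{lemma}

\begin{proof}
The time-$h$ flow map has an $8h$-Lipschitz derivative. The forward errors therefore satisfy
\[
e_{i+1}=U((i+1)h,ih)e_i+\delta_i+r_i,\qquad\|r_i\|\le4h\|e_i\|^2.
\]
If all earlier errors are at most $2\Lambda H\beta$, unrolling bounds the next by $\Lambda H(\beta+16\Lambda^2H^2\beta^2)\le2\Lambda H\beta$. This proves the forward claims. The adjoint equation is linear, so there is no remainder $r_i$. Its backward propagators have norm at most $1+\Lambda+\Lambda H\le M$, and the same induction applies.
\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:one}}\label{app:one}
In this section $x=0$, and $h$ is smaller than a sufficiently large fixed power of $1/M$. We apply Algorithm~\ref{alg:step} to two fields. The forward field is $V(s,w)=-\nabla_2g(0,w)$, for which we set $q=3$. A backward field is $V(s,w)=-W(\bar P(s))w$, where $\bar P$ is a shared $\tO(1)$-Lipschitz path, and we set $q=2$. Each message is computed and rounded to accuracy $h^7$. All messages have norm $\tO(1)$, so a step costs $\tO(d)$ bits.

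\begin{lemma}\label{lem:galerkin}
Let $\|w^0\|=\tO(1)$, and let $w$ solve $\dot w=V(s,w)$ with $w(0)=w^0$. The path $P$ of Algorithm~\ref{alg:step} is $\tO(1)$-Lipschitz, and
\begin{gather*}
R=\tO(h^q),\qquad\Xi=\tO(h^{q+1}),\qquad w=P+R+\tO(h^{q+1}),\\
w(h)=P(h)+\int_0^h\Xi(s)\,ds+\tO(h^{q+3}).
\end{gather*}
\end{lemma}

\begin{proof}
In the supremum norm, $\Pi$ has norm $O(1)$ and $\frac d{ds}\Pi$ has norm $O(1/h)$. Each round is therefore a contraction with factor $O(h)$. After five rounds,
\[
\dot P=\Pi[V(\cdot,P)]+\tO(h^5).
\]
Every iterate has derivative $\tO(1)$, so the field along it is within $\tO(h)$ of a constant. Since $\Pi$ preserves constants, $\ddot P=\tO(1)$.

It follows that $s\mapsto V(s,P(s))$ has a $\tO(1)$-Lipschitz derivative in the forward case, and is $\tO(1)$-Lipschitz in the backward case. Thus $(I-\Pi)[V(\cdot,P)]=\tO(h^{q-1})$ and $R=\tO(h^q)$. In both cases $A$ is $\tO(1)$-Lipschitz, which bounds $\Xi$. Orthogonality to quadratics and integration by parts give
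\begin{equation}\label{eq:moments}
R(h)=0,\qquad\int_0^hR(s)\,ds=\int_0^hsR(s)\,ds=0.
\end{equation}

Let $e=w-P$. Gronwall's inequality gives $e=\tO(h^q)$. Taylor's formula then gives
\begin{equation}\label{eq:volterra}
e(s)=R(s)+\int_0^sAe+\tO(h^6+h^{2q+1}),
\end{equation}
and the last term is $\tO(h^{q+3})$. Repeated substitution yields first $e=R+\tO(h^{q+1})$, then $e(s)=R(s)+A(0)\int_0^sR+\tO(h^{q+2})$, and finally
\[
e(h)=R(h)+\int_0^hAR+A(0)^2\int_0^h(h-s)R(s)\,ds+\tO(h^{q+3}).
\]
Eq.~(\ref{eq:moments}) completes the proof.
\end{proof}

\paragraph{The trained solution.} Take $n=H/h$ forward steps. The deterministic local error is $\tO(h^5)$, so Lemma~\ref{lem:stable} gives global error $\tO(h^4)$.

The randomized local error is
\[
\delta_i=\Big(h\Xi(\theta)-\int_0^h\Xi\Big)+\tO(h^6).
\]
The term in parentheses has size $\tO(h^5)$ and mean zero given the past. By Lemma~\ref{lem:stable} and orthogonality of martingale increments, the final root mean square error is $\tO(\sqrt n\,h^5+nh^6)=\tO(h^{9/2})$.

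Chebyshev's inequality and Lemma~\ref{lem:flow}(ii) show that $n=\tO(\epsilon^{-1/4})$ and $n=\tO(\epsilon^{-2/9})$ steps suffice, respectively.

\paragraph{The hypergradient.} Run the deterministic forward pass and keep the path $P$ of each interval. Share $\nabla f$ at the computed endpoint, which is $\zeta_H+\tO(h^4)$.

Consider one interval in reversed time, and put $\bar P(s)=P(h-s)$ and $\bar R(s)=R(h-s)$, where $R$ belongs to the forward step. By Lemma~\ref{lem:galerkin} and the global forward bound, the true trajectory is $\bar P+\bar R+\tO(h^4)$ there. Apply Algorithm~\ref{alg:step} to the backward field $-W(\bar P(s))w$ from the current iterate $w^0$. Call the resulting path $Q$ and the resulting correction $\Xi_b$.

The map $W$ is $1$-Lipschitz, so the true backward coefficient differs from $-W(\bar P)$ by $\tO(h^3)$. By variation of constants and Lemma~\ref{lem:galerkin} with $q=2$, the exact adjoint evolution of $w^0$ is
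\[
Q(h)+\int_0^h\Theta(s)\,ds+\tO(h^5),
\]
where
\[
\Theta=\Xi_b+\big[W(\bar P)-W(\bar P+\bar R)\big]w^0=\tO(h^3).
\]
The deterministic scheme returns $Q(h)$ and has global error $\tO(h^3)$. The randomized scheme returns $Q(h)+h\Theta(\theta)$, which takes $O(1)$ further vectors: share $\bar R(\theta)$ and the backward defect at $\theta$, then average the local products. As before, its root mean square error is $\tO(\sqrt n\,h^4+nh^5+h^4)=\tO(h^{7/2})$. Hence $n=\tO(\epsilon^{-1/3})$ and $n=\tO(\epsilon^{-2/7})$ suffice. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
Set
\begin{equation}\label{eq:par}
\nu=\frac{\epsilon}{8M^4},\qquad\eta=\frac\nu{M^3},\qquad
\bar l=\Big\lceil\log_2\frac{3M^2}\nu\Big\rceil,\qquad
l_0=\lceil\log_2(3\bar lM^4)\rceil.
\end{equation}
We first assume that every broadcast vector in the main loop is within $\nu'=\nu/(3\bar l+3)$ of its exact value.

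\subsection{Tracking the Paths}
Define the weights
\[
\omega(t)=\exp\int_0^t\Big(\alpha(s)+\frac2H\Big)ds,\qquad\bar\omega(t)=\frac{\omega(H)}{\omega(t)}.
\]
Both take values in $[1,e^2\Lambda]$. Put $\|v\|_\omega=\sup_t\|v(t)\|/\omega(t)$, and similarly for $\bar\omega$. We prove by induction that
\begin{equation}\label{eq:inv}
\|Y_j-y(x_j)\|_\omega\le8H\nu,\qquad\|Z_j-z(x_j)\|_{\bar\omega}\le248\Lambda^2H^2\nu.
\end{equation}
These bounds imply
\begin{equation}\label{eq:sup}
\|Y_j-y(x_j)\|_\infty\le60\Lambda H\nu\le\frac1H,\qquad
\|Z_j-z(x_j)\|_\infty\le\frac{M^3\nu}{500},
\end{equation}
and $\|Z_j\|_\infty\le2\Lambda$.

For the base case, run Euler's method forward and then backward with step $h$, using evaluations accurate to $h$. Its local errors are $\tO(h^2)$. By Lemma~\ref{lem:stable}, the linear interpolants have uniform error $\tO(h)$. This is at most $\nu$ with $\tO(1/\epsilon)$ steps, each using one round and one vector.

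\begin{lemma}\label{lem:lazy}
If Eq.~(\ref{eq:inv}) holds up to iteration $j$, then $\|Y_{j+1}-\mathcal Y_j\|_\infty\le\nu$ and $\|Z_{j+1}-\mathcal Z_j\|_\infty\le\nu$.
\end{lemma}

\begin{proof}
For $i\le j$, Lemma~\ref{lem:flow}(iii) and Eq.~(\ref{eq:sup}) give
\[
D_{ij}:=\|x_i-x_j\|+\|Y_i-Y_j\|_\infty+\|Z_i-Z_j\|_\infty\le(j-i+M^3)\nu.
\]
Differentiating Eq.~(\ref{eq:maps}) in $t$ gives
\[
\dot{\mathcal Y}_j=-\mathcal Y_j+Y_j-\nabla_2g,\qquad
\dot{\mathcal Z}_j=\mathcal Z_j-(I-\nabla_{22}^2g)Z_j.
\]
Between iterations $i$ and $j$, the forcing terms and the terminal value change by at most $2\Lambda D_{ij}$. The averaging kernels have total mass at most one. So $\mathcal Y_i-\mathcal Y_j$ and $\mathcal Z_i-\mathcal Z_j$ are $4\Lambda D_{ij}$-Lipschitz in $t$. In the same way, $\mathcal Y_j$ and $\mathcal Z_j$ are $M$-Lipschitz in $t$.

There are three sources of error. Interpolation at level $\bar l$ contributes at most $MH2^{-\bar l}\le\nu/3$. The basis functions of each level are nonnegative and sum to at most one, so inexact broadcasts contribute at most $(\bar l+1)\nu'=\nu/3$.

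It remains to bound the effect of staleness. Levels $l\le l_0$ are current. A level $l>l_0$ was last refreshed at some $i$ with $j-i<2^{l-l_0}$. By Eq.~(\ref{eq:hat}), each of its exact coefficients has since changed by at most
\[
H2^{-l}\cdot4\Lambda(2^{l-l_0}+M^3)\nu\le M^42^{-l_0}\nu\le\frac{\nu}{3\bar l}.
\]
Summing over the levels gives the remaining $\nu/3$.
\end{proof}

We now complete the induction. On the segment from $y_t(x_j)$ to $Y_j(t)$, the spectrum of $\nabla_{22}^2g$ lies in $[-\alpha(t)-1/H,\,1]$. Hence, with $\lambda=1-1/(4H)$,
\[
\|I-\nabla^2_{22}g\|\le1+\alpha(t)+1/H\le\lambda\,(1+\alpha(t)+2/H).
\]
Direct integration gives
\[
\int_0^te^{s-t}\Big(1+\alpha+\frac2H\Big)\omega\,ds\le\omega(t),\qquad
\int_t^He^{t-s}\Big(1+\alpha+\frac2H\Big)\bar\omega\,ds\le\bar\omega(t).
\]
Subtract the fixed-point equations of the true paths from Eq.~(\ref{eq:maps}). Using $\|z_t\|\le\Lambda$, we get
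\begin{align*}
\|\mathcal Y_j-y(x_j)\|_\omega&\le\lambda\|Y_j-y(x_j)\|_\omega,\\
\|\mathcal Z_j-z(x_j)\|_{\bar\omega}&\le\lambda\|Z_j-z(x_j)\|_{\bar\omega}+\Lambda\|Y_j-y(x_j)\|_\infty.
\end{align*}
Lemma~\ref{lem:lazy} adds at most $\nu$ to each error, and moving $x$ by $\eta$ adds at most another $\nu$. Since
\[
\lambda\cdot8H+2=8H,\qquad\lambda\cdot248\Lambda^2H^2+60\Lambda^2H+2\le248\Lambda^2H^2,
\]
Eq.~(\ref{eq:inv}) holds at iteration $j+1$.

\subsection{Descent and Communication}
By Eqs.~(\ref{eq:adjoint}) and (\ref{eq:sup}),
\[
\|\hat u_j-\nabla\Phi_H(x_j)\|\le\nu+M\nu+H\Big(\frac{M^3\nu}{500}+\Lambda M\nu\Big)\le M^4\nu=\frac\epsilon8.
\]
If the algorithm stops, then $\|\nabla\Phi(x_j)\|\le\epsilon/2+\epsilon/8+\epsilon/4<\epsilon$. Otherwise,
\[
\Phi_H(x_{j+1})\le\Phi_H(x_j)-\frac{3\eta\epsilon}8+\frac{M^3\eta^2}2\le\Phi_H(x_j)-\frac{\eta\epsilon}4.
\]
So it stops within $T=\lceil4(\Delta+1)/(\eta\epsilon)\rceil+1=\tO((1+\Delta)\epsilon^{-2})$ iterations, each of which is one round. The number of vectors per client is of order
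\[
\sum_{l=0}^{\bar l}2^l\big\lceil T2^{-\max\{0,l-l_0\}}\big\rceil=O\big(T\bar l\,2^{l_0}+2^{\bar l}\big)=\tO\big((1+\Delta)\epsilon^{-2}\big).
\]
Since $\|x_j\|\le T\eta$, all entries are polynomially bounded. Rounding to the required accuracy takes $\tO(d)$ bits per vector.

\subsection{Stochastic Gradients}
Apart from terms known to everyone, each message in the main loop has the form
\[
\int_0^Hk(s)v(s)\,ds+c\,w,\qquad|k(s)|,|c|\le2.
\]
Here $v(s)$ is $\nabla_2g^{(k)}(x_j,Y_j(s))$ or a block of $\nabla^2g^{(k)}(x_j,Y_j(s))(0,Z_j(s))$, and $w$ is a block of $\nabla f^{(k)}(x_j,Y_j(H))$.

Estimate it with a uniformly random $s$ and stochastic gradients, using the same sample at both points of Eq.~(\ref{eq:fd}). The bias is $\tO(\rho)$. By Assumption~\ref{as:noise}, the variance is $\tO(1+\sigma^2)$ for every $\rho$. Take $\rho$ small enough and average $b=\tO(1+(1+\sigma^2)/(K\epsilon^2))$ estimates per client. The average over clients is then within $\nu'/4$ of the exact value with probability at least $0.9$. This includes rounding, and replacing by zero any message outside a large polynomial range, which is unlikely by Markov's inequality.

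Repeat this a logarithmic number of times. The server selects an estimate within $\nu'/2$ of a majority of the estimates, as in \cite{hsu}. By Hoeffding's inequality, it exists and has error at most $3\nu'/4$, except with probability $\delta$ divided by the total number of vectors. The Euler initialization is treated in the same way. Stop the algorithm after at most $T$ iterations. A union bound up to the first failure shows that the preceding analysis applies with probability $1-\delta$. Multiplying $b$ by the number of vectors gives the sample bound. \qed

\section{Proof of the Lower Bounds}\label{app:lower}
All constants in this section are absolute.

\subsection{Sums of Matrix--Vector Products}
Client 1 holds $v_1,\dots,v_n\in\R^m$ with $\|v_i\|\le2$. Client 2 holds $B_1,\dots,B_n\in\R^{m\times m}$ with $\|B_i\|\le3$. Let $S=\frac1n\sum_iB_iv_i$.

\begin{lemma}\label{lem:cc}
Let $n\ge C$ and $m\ge C\log n$ for a sufficiently large $C$.
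\begin{enumerate}
\item[(i)] Deterministically computing $S$ to error less than $1/4$ costs $\Omega(nm)$ bits.
\item[(ii)] There is an input distribution under which $\|S\|\le2/\sqrt n$ with probability at least $0.99$, and under which computing $S$ to error $1/(20\sqrt n)$ with probability at least $0.62$ costs $\Omega(nm)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=nm$. A deterministic protocol with a total of $k$ bits partitions the inputs into at most $2^{k+1}$ rectangles, each with a single output.

(i) Choose $2^{\Omega(N)}$ sign vectors in $\R^N$ with pairwise inner products at most $N/2$. Given two of them, $\xi$ and $\xi'$, split each into $n$ blocks. Set $v_i=\xi_i/\sqrt m$ and $B_i=e_1\xi_i'^\top/\sqrt m$. The first coordinate of $S$ is $1$ if $\xi=\xi'$, and at most $1/2$ otherwise. Distinct pairs $(\xi,\xi)$ must therefore lie in distinct rectangles.

(ii) Let $v$ be uniform on the unit sphere of $\R^N$, with law $\mu_1$. Let $G$ be an independent standard Gaussian $m\times N$ matrix, with law $\mu_2$. Take $v_i$ to be $\sqrt n$ times the $i$th block of $v$, and $B_i$ to be the $i$th block of $G/\sqrt m$. A client whose norm bounds fail uses zeros instead. By standard concentration, with probability at least $0.99$ no bound fails and $\|Gv\|\le2\sqrt m$. In that case $S=Gv/\sqrt{nm}$.

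A protocol as in (ii) thus estimates $Gv$ to error $\sqrt m/20$ with probability at least $0.6$. Fix its coins so that this remains true. Consider a rectangle $\mathcal A\times\mathcal B$ with output $o$, and let
\[
\phi(G)=\mu_1\{v\in\mathcal A:\|Gv-o\|\le\sqrt m/20\},\qquad J=\lceil N/4\rceil.
\]
The moment $\E\phi(G)^J$ is the probability that $J$ independent copies $v^1,\dots,v^J$ all belong to this set.

Reveal the pairs $(v^j,Gv^j)$ in order. The earlier vectors span a subspace of dimension less than $N/4$. By concentration on the sphere, $v^j$ is at distance at least $1/2$ from it, except with probability $e^{-c_1N}$. Given such a $v^j$ and the past, $Gv^j$ is Gaussian with covariance $r^2I$, where $r\ge1/2$. Bounding its density by the maximum, it lies in a given ball of radius $\sqrt m/20$ with probability at most $(\sqrt e/10)^m\le1/6$. Hence
\[
\E\phi(G)^J\le\big(\mu_1(\mathcal A)/6+e^{-c_1N}\big)^J.
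\]
By H\"older's inequality, the probability of landing in this rectangle and succeeding is
\[
\E[1_{\mathcal B}\phi]\le\mu_2(\mathcal B)^{1-1/J}\big(\mu_1(\mathcal A)/6+e^{-c_1N}\big).
\]
If $\mu_2(\mathcal B)\ge2^{-J}$, this is at most $\mu_1(\mathcal A)\mu_2(\mathcal B)/3+e^{-c_1N}$. Otherwise the rectangle has probability at most $2^{-J}$. Summing over rectangles,
\[
0.6\le\tfrac13+2^{k+1}\big(e^{-c_1N}+2^{-N/4}\big),
\]
so $k=\Omega(N)$.
\end{proof}

\subsection{The Hard Instances}
Fix a smooth function $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. The map $\chi(w)=\beta(\|w\|^2)w$ is the identity on the unit ball, and its derivatives of orders $0$ to $3$ are bounded independently of the dimension. Fix a nonzero smooth function $b$ supported in $(0,1)$. With $a=1/n$ and $L\ge1$, put
\begin{gather*}
q_i(s)=b(ns-i+1),\qquad p_i(s)=b'(ns-i+1),\\
g_0(s)=\frac{(s-2L)^2}{4L},\qquad\vartheta(s)=-g_0'(s)=1-\frac s{2L}.
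\end{gather*}
The functions $q_i$ have disjoint supports in $(0,1)$, and $q_i'=p_i/a$. Let $c>0$ be a small constant and put $c_*=c^2\int b^2$.

\paragraph{Instance I.} Let $y=(s,w,u)\in\R\times\R^m\times\R^m$, $f^{(k)}=0$, and
\begin{align*}
g^{(1)}&=g_0(s)-2ca^3\vartheta(s)\sum_ip_i(s)\langle v_i,\chi(w/a)\rangle,\\
g^{(2)}&=g_0(s)-2ca^3\vartheta(s)\sum_iq_i(s)\langle\chi(u/a),B_i\chi(w/a)\rangle.
\end{align*}

\paragraph{Instance II.} Let $x\in\R^m$, $y=(s,w,u)\in\R\times\R^m\times\R$, $f^{(k)}=u$, and
\begin{align*}
g^{(1)}&=g_0(s)-2ca^3\vartheta(s)\sum_ip_i(s)\chi(u/a)\langle v_i,\chi(w/a)\rangle,\\
g^{(2)}&=g_0(s)-2ca^3\vartheta(s)\sum_iq_i(s)\langle\chi(x/a),B_i\chi(w/a)\rangle.
\end{align*}

\begin{lemma}\label{lem:valid}
For small enough $c$, both instances satisfy Assumptions~\ref{as:smooth}--\ref{as:init} with $\kappa=10L$ and $\Delta=1$. The assumptions on $g^{(k)}$ and $g$ remain true after adding any perturbation supported in $0<s<L$ whose derivatives of orders $0$ to $3$ are $O(c)$.
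\end{lemma}

\begin{proof}
For $j\le3$, the $j$th derivative of $g^{(k)}-g_0$ is $O(ca^{3-j})$. Since $g_0''\le1/2$, the smoothness bounds hold. At $y=0$ the gradient has norm $\vartheta(0)=1$.

For $s\notin[0,L]$, we have $g=g_0$ and $\|\nabla_2g\|^2=g/L$. For $s\in[0,L]$, we have $0<g\le1.01L$ and $-\partial_sg\ge0.49$. Thus $\inf_yg=0$ and $g\le5L\|\nabla_2g\|^2$ everywhere. The same argument applies to each $g^{(k)}$, and with the additional perturbation.

In Instance II, the flow crosses $0\le s\le1$ in time at most $3$, during which $|\dot u|=O(ca^2)$. Afterwards $u$ is constant. So $\Delta=1$ is valid.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $n$ be large. In Instance I, the $u$-coordinate of the flow is $c_*a^4S+O(a^6)$ from the moment $s=1$ on. In Instance II, $\nabla\Phi(0)=-c_*a^3S+O(a^5)$.
\end{lemma}

\begin{proof}
In Instance I, as long as $\|w\|,\|u\|\le a$ and $s\le1$, we have $\dot s=\vartheta(s)(1+O(a\|w\|))$. Using $s$ as the time variable,
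\begin{align*}
w'&=ca^2\sum_ip_iv_i+O(a\|u\|+a^3\|w\|),\\
u'&=ca\sum_iq_iB_iw+O(a^2\|w\|^2).
\end{align*}
The main term of $w'$ is the derivative of $w_0(s)=ca^3\sum_iq_i(s)v_i$. Gronwall's inequality gives $\|w-w_0\|+\|u\|=O(a^4)$, so the flow stays in this region. Substituting into the first equation improves this to $\|w-w_0\|=O(a^5)$. The second then gives
\[
u(1)=c^2a^4\sum_iB_iv_i\int q_i^2\,ds+O(a^6)=c_*a^4S+O(a^6).
\]
For $s\ge1$ the coordinate $u$ does not move.

In Instance II at $x=0$, the flow has $w=u=0$ throughout. Near this trajectory the perturbation is quadratic in $(x,w,u)$, so the $s$-coordinate decouples from the linearized equations. With $s$ as time, Eq.~(\ref{eq:adjoint}) on the $i$th interval becomes
\[
z_w'=-ca\,p_iv_iz_u,\qquad z_u'=-ca\,p_i\langle v_i,z_w\rangle.
\]
The terminal value is $(z_w,z_u)=(0,1)$ at $s=1$, and
\[
\nabla\Phi(0)=ca\int_0^1\sum_iq_iB_iz_w\,ds.
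\]
Let $N_i(z_w,z_u)=(v_iz_u,\langle v_i,z_w\rangle)$. Since $q_i$ vanishes at both ends of its interval, the solution there is $\exp(-ca^2q_i(s)N_i)(0,1)$. Thus $z_w=-ca^2q_iv_i+O(a^4)$, and integrating gives the claim.
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:one}}
Take $L=1$ and $m=\lfloor(d-2)/3\rfloor$, and pad with unused coordinates. Each client can construct its functions from its own input. Let $r=4$ for the trained solution and $r=3$ for the hypergradient. By Lemma~\ref{lem:embed}, an answer with error $\epsilon$ determines $S$ to error
\[
\epsilon n^r/c_*+O(n^{-2}).
\]
Let $c'>0$ be a small constant. For $n=\lfloor c'\epsilon^{-1/r}\rfloor$ and small $\epsilon$, this error is below $1/4$. For $n=\lfloor c'\epsilon^{-1/(r+1/2)}\rfloor$ it is below $1/(20\sqrt n)$. Lemma~\ref{lem:cc} gives a cost $\Omega(dn)$ in the deterministic and randomized cases, respectively. The four exponents are $1/4$, $1/3$, $2/9$ and $2/7$. \qed

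\subsection{Proof of Theorem~\ref{thm:kappa}}
Use Instance I with $L=\kappa/10$ and the same $m$. Let $\psi:\R\to[0,1]$ be smooth, supported in $(1,L)$ and equal to $1$ on $[2,L-1]$, with its first three derivatives bounded independently of $L$. Add
\[
-\tfrac c2\,\vartheta(s)\psi(s)\|\chi(u)\|^2
\]
to both lower-level functions. For $x\in\R^m$, give both clients the upper-level function
\[
f(x,y)=\tfrac14\|x\|^2-c\langle\chi(x),\chi(u)\rangle.
\]
By Lemma~\ref{lem:valid} and the smallness of $c$, all assumptions hold with $\Delta=1$.

The flow is unchanged up to $s=1$. Afterwards, as long as $\|u\|\le1$,
\[
u'=c\psi(s)\big(1+O(c\|u\|^2)\big)u,
\]
where the scalar factor in parentheses lies in $[1/2,2]$. The direction of $u$ is constant. Also $(\|u\|^2)'\ge c\psi\|u\|^2$, so $\int_1^sc\psi\|u\|^2\le\|u(s)\|^2$. Integrating the equation for $\log\|u\|$ gives
\[
u(s)=u(1)\exp\Big(c\int_1^s\psi+O(\|u(s)\|^2)\Big).
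\]
Put $\Gamma=\exp(c\int\psi)=e^{\Theta(\kappa)}$. If $\Gamma\|u(1)\|$ is below a small constant, then $\|u\|$ stays below one, and its limit satisfies
\begin{equation}\label{eq:amp}
u^*=\Gamma u(1)+O\big(\Gamma^3\|u(1)\|^3\big).
\end{equation}

Fix a small constant $\lambda_0$. For large $\kappa$, choose $n$ so that $\lambda:=c_*\Gamma n^{-9/2}$ lies in $[\lambda_0/2,\lambda_0]$. Then $n=e^{\Theta(\kappa)}$, and $d\ge C\kappa$ ensures the dimension condition of Lemma~\ref{lem:cc}. Draw the inputs from the distribution in part (ii) of that lemma. On the event $\|S\|\le2/\sqrt n$, Lemma~\ref{lem:embed} and Eq.~(\ref{eq:amp}) give
\[
u^*/\lambda=\sqrt n\,S+O(\lambda_0^2+n^{-3/2}),\qquad\|u^*\|\le1.
\]

Since $g$ does not depend on $x$, on this event $\nabla\Phi(x)=x/2-cD\chi(x)^\top u^*$. Let $\epsilon_0=c\lambda_0/100$. If $\|\nabla\Phi(\hat x)\|\le\epsilon_0$, then $\|\hat x\|\le2\epsilon_0+O(c)\le1$. So $D\chi(\hat x)=I$, and
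\[
\Big\|\frac{\hat x}{2c\lambda}-\sqrt n\,S\Big\|\le\frac1{50}+O(\lambda_0^2+n^{-3/2})\le\frac1{20}.
\]
The protocol therefore estimates $S$ to error $1/(20\sqrt n)$ with probability at least $2/3-0.01>0.62$. By Lemma~\ref{lem:cc}(ii), its cost is $\Omega(nm)=d\,e^{\Omega(\kappa)}$. \qed

\end{document}
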